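# Joint robust estimation with a variance bound that depends only on the residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Sun and Xu estimate regression coefficients and the noise variance jointly under a finite $2\beta$-th moment, $\beta\in(1,2]$. Their estimator needs $\beta$, and their variance bound needs a well-conditioned design and contains a term of order $\sqrt{d\log(d/\delta)/n}$. We remove all three features. For every design of rank $d$, a trimmed residual sum of squares whose only parameter is $\delta$ estimates the variance with relative error
$$C\kappa^{1/\beta}\Big(\frac{\log(1/\delta)}{n-d}\Big)^{1-1/\beta},$$
whenever this quantity is below an absolute constant. Here $\kappa$ is the standardized moment and $C$ is absolute. The rate is minimax for every design with $d\le n/2$, and in the worst case over designs of any rank. With more than four moments, the same estimator attains the Gaussian leading constant for every design. We also give accompanying estimators of a mean and of regression coefficients.

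## 1. Introduction

The classical estimator of the noise variance in a linear model is the residual sum of squares divided by $n-d$. Under Gaussian noise its law depends on the design only through $n-d$. Under heavy-tailed noise one large error can dominate it, and its deviations are polynomial in $1/\delta$. This paper shows that logarithmic dependence on $1/\delta$ can be recovered while the design still enters only through $n-d$.

### 1.1. Catoni and trimmed estimation

Catoni [Ca] estimates a mean by a root of $\sum_i\psi(\alpha(y_i-\theta)/\sigma)=0$, where $\psi$ is non-decreasing and
$$-\log(1-x+x^2/2)\le\psi(x)\le\log(1+x+x^2/2).\tag{1.1}$$
This attains the Gaussian constant when $\sigma$ is known. Lee and Valiant [LV] attain it asymptotically with an unknown finite variance, and Rubtsov [Ru] gives explicit finite-sample multipliers. Their internal scales need not be close to $\sigma$.

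Trimming about $\log(1/\delta)$ observations is another way to avoid a scale parameter, and it adapts to unknown moments [OOR]. Its analogue in regression is Rousseeuw's least trimmed squares [Ro].

### 1.2. Joint estimation of trend and scale

*Coupled equations.* Sun [Su] and Wang et al. [WZZZ] fit a scale together with the trend. The closest work to ours is that of Li, Liu, Sun and Xu [LLSX]. They solve two coupled Catoni-type equations, the second of which depends on $\beta$.

In the location model, their Theorem 2.2 gives relative variance error $O((\log(1/\delta)/n)^{1-1/\beta})$ and the Gaussian constant for the mean. In regression, their Theorem 2.4 gives
$$\Big|\frac{\hat v^2}{\sigma^2}-1\Big|\lesssim\sqrt{\frac{d\log(d/\delta)}n}+\Big(\frac{\log(1/\delta)}n\Big)^{1-1/\beta}\qquad\text{for } n\gtrsim d\log(1/\delta).\tag{1.2}$$
The hidden constants depend on the noise moments, on $L=\max_i\|x_i\|$, and on bounds $c_l,c_u$ for the spectrum of $X^\top X/n$.

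*Other high-dimensional results.* Comminges et al. [CCNT] estimate the noise level in the sparse vector model. Finocchio et al. [FDP] do so in sparse regression with random design. In both cases the error grows with the sparsity. Tajdini et al. [TLSJ] obtain optimal adaptive rates under weak moments, for the coefficients under random design. We know of no variance bound for arbitrary designs with the optimal dependence on $\delta$.

### 1.3. Contributions and methods

**(i) The variance under an arbitrary design.** Our main result, Theorem 2.1, removes the first term of (1.2), all conditions on the design, and the need to know $\beta$. It allows $d/n\to1$. With more than four moments it has the exact leading constant. Theorem 2.4 gives the lower bounds.

**(ii) Joint estimation.** Theorems 2.2 and 2.3 pair the variance bound with estimators of a mean and of regression coefficients. They strengthen the guarantees of Theorems 2.2 and 2.4 of [LLSX], for different estimators.

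**(iii) A proof that does not estimate the coefficients.** For a general design, residuals need not approximate errors, and outliers cannot be located. We split the noise into a bounded part and a heavy part of small variance. A sampling argument shows that a few deletions neutralize the heavy part. A counting argument shows that no permitted deletion removes much of the bounded part.

Section 2 states the results. Appendix A collects auxiliary lemmas, and Appendices B–D contain the proofs.

### 1.4. Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. We have not optimized them. We write $\|\cdot\|$ for the Euclidean or operator norm and $e_i$ for the coordinate vectors. Throughout, $\delta\in(0,1/6]$ and $k=\log(1/\delta)$.

The design $X$ is a deterministic matrix with rows $x_1,\dots,x_n$ and rank $d$, where $1\le d<n$. A random design is handled by conditioning. Let $H$ be the orthogonal projection onto the column space of $X$, and put
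$$Q=I-H,\qquad V=\operatorname{range}Q,\qquad q_i=Q_{ii},\qquad m=n-d=\sum_iq_i,\qquad h=\max_iH_{ii}.$$

For $S\subseteq\{1,\dots,n\}$, let $Q_S$ be the orthogonal projection onto $\{a\in V:a_i=0\text{ for }i\in S\}$. Then $P_S=Q-Q_S$ projects onto $\operatorname{span}\{Qe_i:i\in S\}$. Ties in any optimization are broken by a fixed rule.

## 2. Joint robust estimation by trimming

We observe $y=X\theta^*+\varepsilon$.

**Assumption 1.** The errors $\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2=\sigma^2>0$ and $\mathbb E|\varepsilon_i|^{2\beta}\le\kappa\sigma^{2\beta}$ for some $\beta\in(1,4]$ and $\kappa<\infty$.

The errors need not be identically distributed. No estimator below uses $\sigma$, $\beta$ or $\kappa$. The bounds are stated in terms of
$$\Delta=\kappa^{1/\beta}(k/m)^{1-1/\beta}.$$

### 2.1. Robust variance estimation under an arbitrary design

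Deleting the observations in $S$ leaves the residual sum of squares
$$\operatorname{RSS}(S)=\min_\theta\sum_{i\notin S}(y_i-\langle x_i,\theta\rangle)^2=\|Q_S\varepsilon\|^2,$$
which is non-increasing in $S$. For $k<m$, give observation $i$ the price
$$w_i=1+\frac{\log(1/q_i)}{\log(m/k)}\in[1,\infty],\qquad w(S)=\sum_{i\in S}w_i,$$
and define
$$\hat v^2=\frac1m\min\{\operatorname{RSS}(S):w(S)\le k\}.\tag{2.1}$$
This is least trimmed squares with a surcharge on observations whose leverage is close to one. The prices limit the number of permitted sets to $(em/k)^k$, however large $n$ is.

Let $s^2=\|Qy\|^2/m$ be the classical estimator. When fourth moments exist,
$$\operatorname{Var}(s^2)=\frac{2\sigma^4}m+\frac1{m^2}\sum_iq_i^2(\mathbb E\varepsilon_i^4-3\sigma^4).$$

**Theorem 2.1.** *Let $X$ be any design. Suppose that Assumption 1 holds and $\Delta\le c$. With probability at least $1-3\delta$,*
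$$|\hat v^2-\sigma^2|\le\begin{cases}C\sigma^2\Delta,&1<\beta\le2,\\[2pt]\sqrt{2k\operatorname{Var}(s^2)}+C\sigma^2\Delta,&2<\beta\le4.\end{cases}\tag{2.2}$$

The condition $\Delta\le c$ says that $n-d\ge(\kappa/c^\beta)^{1/(\beta-1)}\log(1/\delta)$. For fixed $\beta>2$ and $\kappa$, we have $\Delta=o(\sqrt{k/m})$ as $k/m\to0$. The first term of (2.2) is the deviation bound that $s^2$ would satisfy if it were normally distributed.

Evaluating (2.1) by enumeration takes up to $(em/k)^k$ least squares fits. We do not have an algorithm polynomial in $k$ for arbitrary designs. Section 2.3 gives one for designs of the kind treated in [LLSX].

Theorem 2.1 is proved in Appendix B.

### 2.2. Joint robust mean and variance estimation

Let $y_i=\mu+\varepsilon_i$, so that $m=n-1$ and all prices are equal. Let $\psi$ be any continuous non-decreasing function satisfying (1.1). Couple (2.1) with
$$\sum_{i=1}^n\psi\big(\alpha(y_i-\theta)/\hat v\big)=0,\qquad\alpha=\sqrt{2k/n}.\tag{2.3}$$

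**Theorem 2.2.** *Suppose that Assumption 1 holds with $\beta\le2$ and that $\Delta\le c$. With probability at least $1-5\delta$, equation (2.3) has a root, and every root $\hat\mu$ satisfies*
$$|\hat\mu-\mu|\le\sigma(1+C\Delta)\sqrt{2k/n},\qquad|\hat v^2-\sigma^2|\le C\sigma^2\Delta.$$

Compared with [LLSX, Theorem 2.2], this needs neither $\beta$ nor smoothness of $\psi$. It covers all roots, and the variance bound has the optimal factor $\kappa^{1/\beta}$ in place of one linear in $\kappa$. In this special case, the variance rate alone also follows from trimming squared differences of pairs [OOR].

The proof is in Appendix C.1.

### 2.3. Joint robust regression

Put $\ell=\lceil k\rceil$. Repeat the following step $2\ell$ times: fit least squares to the remaining observations, and delete one with the largest absolute residual. Let $G$ be the deleted set, let $\tilde\theta$ be a least squares fit to the rest, and put $\tilde v^2=\operatorname{RSS}(G)/m$.

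**Theorem 2.3.** *Suppose that Assumption 1 holds, $\Delta\le c$ and $hk\le c$. With probability at least $1-4\delta$, the estimator $\tilde v$ satisfies (2.2) and, for all $\gamma\in(0,1]$,*
$$\|X(\tilde\theta-\theta^*)\|\le\sigma\Big[(1+\gamma)\sqrt d+\sqrt{2k}+\frac C\gamma\sqrt{nh\Delta k}\Big].\tag{2.4}$$

Under the design assumption of [LLSX] we have $nh\le L^2/c_l$, so $n\ge CL^2k/c_l$ ensures $hk\le c$. Then (2.4) gives
$$\|\tilde\theta-\theta^*\|\le\frac{\sigma}{\sqrt{nc_l}}\Big[2\sqrt d+\sqrt{2k}+CL\sqrt{\Delta k/c_l}\Big].$$
Their bound is of order $(\sigma L/c_l)\sqrt{d\log(d/\delta)/n}$, where necessarily $L^2\ge dc_l$. When $nh\Delta\to0$, (2.4) is the Gaussian bound $(1+o(1))\sigma(\sqrt d+\sqrt{2k})$. We do not claim that the last term of (2.4) is optimal.

The proof is in Appendix C.2.

### 2.4. Lower bounds

Let $N=\#\{i:q_i>0\}$, so that $m\le N\le n$. Say that an estimator $\check v$ has *accuracy* $t\in(0,1/2]$ on a class of noise laws if
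$$\mathbb P(|\check v^2-\sigma^2|\le t\sigma^2)\ge1-\delta$$
for every $\theta^*$ and all i.i.d. errors with law in the class. The estimator may depend on $X$, $\delta$ and the class.

**Theorem 2.4.** *Let $X$ be any design with $m\ge k$.*

*(a) Let $\beta\in(1,2]$ and $\kappa\ge3$. Accuracy $t$ on the laws satisfying Assumption 1 requires*
$$t\ge c\min\big\{1,\ \sqrt{k/m}+\kappa^{1/\beta}(k/N)^{1-1/\beta}\big\}.$$

*(b) Accuracy $t$ on the centred Gaussian laws requires $t\ge(2-o(1))\sqrt{k/m}$ as $k\to\infty$ and $k/m\to0$.*

Thus the first bound in (2.2) is optimal up to an absolute constant for every design with $d\le n/2$. It is also optimal for $X=(I_d,0)^\top$ at every rank. For $\beta=2$ and bounded $\kappa$, it is optimal for every design.

Gaussian noise has $\sqrt{2k\operatorname{Var}(s^2)}=2\sigma^2\sqrt{k/m}$, so the leading constant of the second bound cannot be improved for any design. When $\beta<2$ and $m\ll n$, particular designs may allow faster rates, which we do not determine.

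The proof is in Appendix D.

## Appendix A. Auxiliary lemmas

We use five published results. In the first four, $t>0$.

**(T1)** [BLM, Theorem 6.10]. If $\xi$ has independent coordinates in $[-1,1]$ and $f$ is convex and $M$-Lipschitz, then $\mathbb P(f(\xi)>\mathbb Ef(\xi)+M\sqrt{8t})\le e^{-t}$.

**(T2)** [KR, Theorem 1.1]. Let $\xi$ have independent centred coordinates, and let $Z=\sup_{a\in\mathcal K}\langle a,\xi\rangle$ with $\mathcal K$ compact. Suppose that $|a_i\xi_i|\le b$ and $\operatorname{Var}\langle a,\xi\rangle\le v$ on $\mathcal K$. With probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2t(v+2b\,\mathbb EZ)}+3bt.$$

**(T3)** [Fr]. If a martingale $M$ starts at zero and has increments bounded by $b$, then $\mathbb P(|M_n|>\sqrt{2tv}+bt,\ \langle M\rangle_n\le v)\le2e^{-t}$, where $\langle M\rangle$ is its predictable variation.

**(T4)** [Ve, Theorem 2.6.3]. If the $\xi_i$ are independent and centred with $\mathbb Ee^{\xi_i^2/M^2}\le2$, then $\mathbb P(|\langle a,\xi\rangle|>CM\|a\|\sqrt t)\le2e^{-t}$.

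**(T5)** [OZ, Theorem 3]. The indices of any symmetric matrix $B$ can be ordered so that its strictly lower triangular part has norm at most $C\|B\|$. Oswald and Zhou credit this statement to Kashin, and it rests on the paving theorem of [MSS].

The first lemma is a Bernstein inequality for a quadratic form, with the exact variance. For related refinements of the Hanson–Wright inequality, see [Be, KZ].

**Lemma A.1.** *Let the $\xi_i$ be independent and centred, with $|\xi_i|\le b$ and $\mathbb E|\xi_i|^{2\beta}\le(k/m)b^{2\beta}$ for some $\beta\in(1,4]$. Put $\nu^2=\operatorname{Var}(\|Q\xi\|^2)$. With probability at least $1-2\delta-4\delta^3$,*
$$\big|\|Q\xi\|^2-\mathbb E\|Q\xi\|^2\big|\le\sqrt{2k}\,\nu+Ckb^2.$$

*Proof.* Take $b=1$. By (T5), order the indices so that the strictly lower triangular part $\Gamma$ of $Q$ has $\|\Gamma\|\le C$. Put $z=\Gamma\xi$ and $D_i(x)=q_i(\xi_i^2-\mathbb E\xi_i^2)+2x\xi_i$. Then $z_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, and
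$$\|Q\xi\|^2-\mathbb E\|Q\xi\|^2=\sum_iD_i(z_i)$$
is a sum of martingale differences.

For deterministic $x\in\mathbb R^n$, let $\Phi(x)=(\sum_i\mathbb ED_i(x_i)^2)^{1/2}$. This is a Hilbert norm of an affine function of $x$. It is convex and $2$-Lipschitz, and $\mathbb E\Phi(z)^2=\nu^2$.

Let $z'$ be $z$ clipped coordinatewise to $[-1,1]$, and let $z''=z-z'$. Then $\|z''\|=\operatorname{dist}(\Gamma\xi,[-1,1]^n)$ is convex and $C$-Lipschitz in $\xi$. Since $\sum_j\Gamma_{ij}^2\le q_i\le1$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\mathbb E\|z''\|^2\le\sum_i\mathbb E|z_i|^{2\beta}\le C\frac km\sum_iq_i^\beta\le Ck.$$
Apply (T1) to $\|z''\|$ and to $\Phi(\Gamma\xi)$. With probability at least $1-2\delta^3$,
$$\|z''\|\le C\sqrt k,\qquad\Phi(z')\le\Phi(z)+2\|z''\|\le\nu+C\sqrt k.\tag{A.1}$$

Now write $\sum_iD_i(z_i)=\sum_iD_i(z_i')+2\langle z'',\xi\rangle$. The first sum is a martingale with increments bounded by $3$ and predictable variation $\Phi(z')^2$. By (T3), on (A.1) its modulus is at most $\sqrt{2k}\,\nu+Ck$, outside an event of probability $2\delta$.

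For the second term, Hoeffding's lemma applied conditionally gives $\mathbb E\exp(\pm\langle z'',\xi\rangle-\|z''\|^2/2)\le1$. Hence $|\langle z'',\xi\rangle|\le\|z''\|^2/2+3k$ outside an event of probability $2\delta^3$. On (A.1) this is at most $Ck$. ∎

The second lemma is deterministic and uses Maurey's sampling method [Pi]. Put
$$\mathcal I=\{i:q_i>0\},\qquad\rho_i=\sqrt{q_iw_i/k},\qquad\mathcal K=\{a\in V:\|a\|\le1,\ |a_i|\le\rho_i\text{ for }i\in\mathcal I\}.$$

**Lemma A.2.** *Let $\zeta\in\mathbb R^n$ and $R>0$ satisfy $\sup_{a\in\mathcal K}\langle a,\zeta\rangle\le R$. Then some set $S$ has $w(S)\le k/2$ and $\|Q_S\zeta\|\le7R$.*

*Proof.* For every $a\in V$, homogeneity gives
$$\langle a,Q\zeta\rangle\le R\|a\|+R\max_{i\in\mathcal I}|a_i|/\rho_i.$$
The right side is the support function of the compact convex set
$$\Big\{z+Qu:\ z\in V,\ \|z\|\le R,\ \operatorname{supp}u\subseteq\mathcal I,\ \sum_i\rho_i|u_i|\le R\Big\}.$$
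By separation, $Q\zeta=z+Qu$ for such a pair $(z,u)$.

Include each $i\in\mathcal I$ in $S$ independently, with probability $\pi_i=\min\{1,k\rho_i|u_i|/(8Rw_i)\}$. Set $u_i'=u_i/\pi_i$ on $S$ and $u_i'=0$ elsewhere. Then $\mathbb Ew(S)\le k/8$, and
$$\mathbb E\|Q(u-u')\|^2\le\sum_{0<\pi_i<1}\frac{q_iu_i^2}{\pi_i}\le8R\sum_i\rho_i|u_i|\le8R^2.$$
By Markov's inequality, some realization has both $w(S)\le k/2$ and $\|Q(u-u')\|\le6R$. Since $Q_Su'=0$, we get $\|Q_S\zeta\|\le\|Q(\zeta-u')\|\le7R$. ∎

## Appendix B. Variance estimation under an arbitrary design

### B.1. The strategy for the proof of Theorem 2.1

Rescale so that $\sigma=1$, and assume $\Delta\le e^{-12}$. Put
$$p=k/m,\qquad\Lambda=\log(1/p),\qquad\tau=(\kappa/p)^{1/(2\beta)}.$$
Since $\kappa\ge1$,
$$p\le\Delta=p\tau^2,\qquad m\Delta=k\tau^2,\qquad\Lambda\ge12,\qquad(\beta-1)\Lambda\ge12.\tag{B.1}$$
For $0\le j\le2\beta$ we also have
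$$\mathbb E|\varepsilon_i|^j\mathbf 1\{|\varepsilon_i|>\tau\}\le p\tau^j.\tag{B.2}$$

Split the noise as $\varepsilon=\xi+\eta$, where
$$\bar\varepsilon_i=\mathbb E\big[\varepsilon_i\,\big|\,|\varepsilon_i|\le\tau\big],\qquad\xi_i=(\varepsilon_i-\bar\varepsilon_i)\mathbf 1\{|\varepsilon_i|\le\tau\}.$$
Thus $\eta_i=\varepsilon_i$ if $|\varepsilon_i|>\tau$, and $\eta_i=\bar\varepsilon_i$ otherwise. By (B.2), $|\bar\varepsilon_i|\le p\tau/(1-p)\le2p\tau$.

Given $\eta$, the $\xi_i$ are independent and centred. In particular $\eta_i=\mathbb E[\varepsilon_i\mid\eta_i]$. From (B.2) and the inequalities of Jensen and Minkowski,
$$\mathbb E\eta_i=0,\qquad\mathbb E\eta_i^2\le2\Delta,\qquad\mathbb E|\eta_i|^{2\beta}\le\kappa,\tag{B.3}$$
$$|\xi_i|\le2\tau,\qquad1-2\Delta\le\mathbb E\xi_i^2\le1,\qquad\mathbb E|\xi_i|^{2\beta}\le p(2\tau)^{2\beta}.\tag{B.4}$$

Let $A$ minimize $\|Q_S\eta\|$ subject to $w(S)\le k$, and put $g=Q_A\eta$. Both $A$ and $g$ are functions of $\eta$ alone. The theorem follows from three lemmas.

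**Lemma B.1.** *With probability at least $1-4\delta^3$, $\ \|g\|^2+|\langle g,\xi\rangle|\le Cm\Delta$.*

**Lemma B.2.** *With probability at least $1-\delta^3$, $\ \|P_S\xi\|^2\le Cm\Delta$ for all $S$ with $w(S)\le25k$.*

**Lemma B.3.** *With probability at least $1-2\delta-4\delta^3$, (2.2) holds with $\|Q\xi\|^2/m$ in place of $\hat v^2$.*

*Proof of Theorem 2.1.* Let $\mathcal E$ be the intersection of the three events. Its probability is at least $1-2\delta-9\delta^3\ge1-9\delta/4$.

If $S\supseteq A$, then $Q_S\varepsilon=Q_S(\xi+g)$. Since $g\in V$,
$$\operatorname{RSS}(S)=\|Q\xi\|^2+2\langle g,\xi\rangle+\|g\|^2-\|P_S(\xi+g)\|^2.$$
On $\mathcal E$ it follows that
$$\big|\operatorname{RSS}(S)-\|Q\xi\|^2\big|\le Cm\Delta\qquad\text{if }S\supseteq A\text{ and }w(S)\le25k.\tag{B.5}$$
As $\operatorname{RSS}(S)\ge\operatorname{RSS}(S\cup A)$, we also have
$$\operatorname{RSS}(S)\ge\|Q\xi\|^2-Cm\Delta\qquad\text{if }w(S)\le24k.\tag{B.6}$$
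The set $A$ is permitted in (2.1). Therefore $|m\hat v^2-\|Q\xi\|^2|\le Cm\Delta$, and Lemma B.3 completes the proof. ∎

### B.2. Proof of Lemma B.1

For $i\in\mathcal I$ set $b_i=e^4\tau/\sqrt{q_iw_i}$ and
$$p_i=\kappa b_i^{-2\beta}=pe^{-8\beta}(q_iw_i)^\beta.$$
By (B.3), $\mathbb P(|\eta_i|>b_i)\le p_i$. We have $q_i=e^{-\Lambda(w_i-1)}$ and $w_i^\beta\le e^{4(w_i-1)}$, so (B.1) gives
$$p_ie^{8w_i}\le pq_i\,e^{(12-(\beta-1)\Lambda)(w_i-1)}\le pq_i.$$
Hence $\sum_ip_ie^{8w_i}\le k$.

*The largest errors are affordable.* Let $A_1=\{i\in\mathcal I:|\eta_i|>b_i\}$. Then
$$\mathbb Ee^{8w(A_1)}\le\prod_i(1+p_ie^{8w_i})\le e^k,$$
so $w(A_1)\le k/2$ with probability at least $1-\delta^3$.

*The remaining errors satisfy Lemma A.2.* Let $\zeta_i=\eta_i\mathbf 1\{|\eta_i|\le b_i\}$ on $\mathcal I$, and $\zeta_i=0$ elsewhere. Since $\eta_i$ is centred, $|\mathbb E\zeta_i|\le p_ib_i$. Also $\rho_ib_i=e^4\tau/\sqrt k$. Thus
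$$\sup_{a\in\mathcal K}\langle a,\mathbb E\zeta\rangle\le\sum_ip_i\rho_ib_i\le e^4\tau\sqrt k.$$
For $Z=\sup_{a\in\mathcal K}\langle a,\zeta-\mathbb E\zeta\rangle$, (B.3) gives
$$\mathbb EZ\le\mathbb E\|Q(\zeta-\mathbb E\zeta)\|\le\sqrt{2m\Delta}=\tau\sqrt{2k}.$$
Apply (T2) with $v=2\Delta\le2\tau^2$, $b=2e^4\tau/\sqrt k$ and $t=3k$. With probability at least $1-\delta^3$ we get $Z\le C\tau\sqrt k$.

On this event Lemma A.2 provides a set $A_2$ with $w(A_2)\le k/2$ and $\|Q_{A_2}\zeta\|\le C\tau\sqrt k$. Recall that $Qe_i=0$ for $i\notin\mathcal I$. When both events hold, $w(A_1\cup A_2)\le k$, and so
$$\|g\|\le\|Q_{A_1\cup A_2}\eta\|=\|Q_{A_1\cup A_2}\zeta\|\le C\tau\sqrt k.$$

*The cross term.* Condition on $\eta$, which fixes $g$. Hoeffding's inequality gives $|\langle g,\xi\rangle|\le2\tau\|g\|\sqrt{6k}$ with probability at least $1-2\delta^3$. The lemma follows because $k\tau^2=m\Delta$. ∎

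### B.3. Proof of Lemma B.2

We count sets by treating prices as code lengths, as in [BBM]. Since $e^{-\Lambda w_i}=pq_i$,
$$\#\{S:w(S)\le x\}\le e^{\Lambda x}\prod_i(1+pq_i)\le e^{\Lambda x+k}.$$
For each $S$ with $w(S)\le25k$, the range of $P_S$ has dimension at most $25k$. Its unit sphere has a $1/2$-net with at most $5^{25k}$ points. These nets contain at most $e^{Ck\Lambda}$ points in total.

The factor $\Lambda$ in this count is cancelled by the logarithmic gain in the sub-Gaussian norm of a bounded variable with small variance, familiar from [KS]. Indeed, $U_i=\xi_i^2/(2\tau)^2$ lies in $[0,1]$, and $\mathbb EU_i\le p^{1/\beta}\le p^{1/4}$ by (B.4). Convexity gives
$$\mathbb Ee^{\Lambda U_i/4}\le1+p^{1/4}(e^{\Lambda/4}-1)\le2.$$
So (T4) applies with $M=4\tau/\sqrt\Lambda$.

Take $t$ to be a large absolute multiple of $k\Lambda$. By a union bound, with probability at least $1-\delta^3$, every net point $a$ has $|\langle a,\xi\rangle|\le C\tau\sqrt k$. Finally, $\|P_S\xi\|$ is at most twice the maximum over the corresponding net. ∎

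### B.4. Proof of Lemma B.3

By (B.4), $|\mathbb E\|Q\xi\|^2-m|\le2m\Delta$, and Lemma A.1 applies with $b=2\tau$. It remains to bound
$$\nu^2=\sum_iq_i^2\operatorname{Var}(\xi_i^2)+2\sum_{i\ne j}Q_{ij}^2\,\mathbb E\xi_i^2\,\mathbb E\xi_j^2.\tag{B.7}$$

Suppose $\beta\le2$. Then $\mathbb E\xi_i^4\le pb^4$. As $\sum_{i,j}Q_{ij}^2=m$, we get $\nu^2\le2kb^4$, and so $\sqrt{2k}\,\nu\le8m\Delta$.

Suppose $\beta>2$. On $\{|\varepsilon_i|\le\tau\}$ we have $|\varepsilon_i^2-\xi_i^2|\le6p\tau^2$. Together with (B.2), this gives $\mathbb E(\varepsilon_i^2-\xi_i^2)^2\le2p\tau^4$, whence
$$\operatorname{Var}(\xi_i^2)^{1/2}\le\operatorname{Var}(\varepsilon_i^2)^{1/2}+\sqrt{2p}\,\tau^2.$$
With $\varepsilon$ in place of $\xi$, the right side of (B.7) equals $m^2\operatorname{Var}(s^2)$. Using $\mathbb E\xi_i^2\le1$, $\sum_iq_i^2\le m$ and the triangle inequality, we obtain
$$\nu\le m\operatorname{Var}(s^2)^{1/2}+\sqrt{2k}\,\tau^2.$$
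Hence $\sqrt{2k}\,\nu/m\le\sqrt{2k\operatorname{Var}(s^2)}+2\Delta$. ∎

## Appendix C. Joint mean and regression estimation

We keep $\sigma=1$ and the notation of Appendix B.

### C.1. Proof of Theorem 2.2

By Theorem 2.1, with probability at least $1-3\delta$, the variance bound holds and $\hat v\in[v_-,v_+]$, where $v_\pm=1\pm C\Delta$. A root of (2.3) then exists, because $\psi$ is continuous and has the sign of its argument.

We make Catoni's argument uniform in the scale. For $\lambda\in[0,1]$ and $u>-1$ we have $\lambda\log(1+u)\le\log(1+\lambda u)$. With $\lambda=v/v_+$, (1.1) therefore gives, for all $v\in[v_-,v_+]$,
$$\exp\Big\{\frac v{v_+}\psi\Big(\frac{\alpha x}v\Big)\Big\}\le F(x):=1+\frac{\alpha x}{v_+}+\frac{\alpha^2x^2}{2v_-v_+}.$$

Since $\alpha^2\le2\Delta$ and $\Delta\le c$, there is an absolute $C'$ for which $\theta_0=\alpha(1+C'\Delta)$ satisfies
$$\theta_0\ge\frac\alpha2\Big(v_++\frac{1+\theta_0^2}{v_-}\Big).$$
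This inequality is equivalent to $\mathbb EF(\varepsilon_i-\theta_0)\le1-\alpha^2/2$. Thus $\mathbb E\prod_iF(\varepsilon_i-\theta_0)\le\delta$, and the product is less than one with probability at least $1-\delta$.

On that event, the left side of (2.3) is negative at $\theta=\mu+\theta_0$ for every scale in $[v_-,v_+]$. By monotonicity, every root is less than $\mu+\theta_0$. The same argument applied to $-\varepsilon$ and $x\mapsto-\psi(-x)$ gives the lower bound. ∎

### C.2. The strategy for the proof of Theorem 2.3

The following deterministic lemma compares the deleted set with any competitor.

**Lemma C.1.** *If $6\ell h\le1$, then every set $B$ with $|B|\le\ell$ satisfies*
$$\operatorname{RSS}(G)\le\operatorname{RSS}(B)+4\big[\operatorname{RSS}(B)-\operatorname{RSS}(B\cup G)\big].$$

*Proof of Theorem 2.3.* Assume $hk\le1/24$. Then $6\ell h\le1$, $q_i\ge1/2$, $w_i\le2$ and $n\le2m$. Also $|G|\le4k$ and $|A|\le\ell$.

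On $\mathcal E$, Lemma C.1 with $B=A$, together with (B.5) and (B.6), gives
$$\big|\operatorname{RSS}(G)-\|Q\xi\|^2\big|\le Cm\Delta.\tag{C.1}$$
With Lemma B.3, this proves the variance bound.

For the coefficients, let $O=\{i:|\varepsilon_i|>\tau\}$. Since $np\le2k$,
$$\mathbb P(|O|>7k)\le e^{-7k+(e-1)np}\le\delta^3.$$
Work on $\mathcal E\cap\{|O|\le7k\}$ and put $T=O\cup G$. Then $|T|\le11k$ and $w(T)\le22k$.

Let $f=X(\tilde\theta-\theta^*)$. Off $T$, the residual vector $Q_Gy$ equals $\xi+\bar\varepsilon-f$. So
$$Q_Gy=\xi+\bar\varepsilon-f+u$$
for some $u$ supported on $T$. Applying $H$ and $P_T$ to this identity gives
$$f=H\xi+H\bar\varepsilon+Hu,\qquad Qu=P_TQ_Gy-P_T\xi-P_T\bar\varepsilon.$$

We have $\|\bar\varepsilon\|^2\le4np^2\tau^2\le8k\Delta$. By (C.1) and (B.6),
$$\|P_TQ_Gy\|^2=\operatorname{RSS}(G)-\operatorname{RSS}(T)\le Cm\Delta.$$
With Lemma B.2, these bounds give $\|Qu\|^2\le Cm\Delta$.

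The principal submatrix of $H$ on $T$ has trace at most $h|T|\le1/2$. Hence $\|Hu\|^2\le h|T|(\|Hu\|^2+\|Qu\|^2)$, and so $\|Hu\|^2\le Cnh\Delta k$. Since $nh\ge1$,
$$\|f\|\le\|H\xi\|+C\sqrt{nh\Delta k}.$$

Finally, apply (T2) to the unit ball of the column space, with $v=1$, $b=2\tau\sqrt h$ and $t=k$. As $\mathbb E\|H\xi\|\le\sqrt d$, with probability at least $1-\delta$,
$$\|H\xi\|\le\sqrt d+\sqrt{2k}+2(bk\sqrt d)^{1/2}+3bk\le(1+\gamma)\sqrt d+\sqrt{2k}+4bk/\gamma.$$
Here $bk=2\sqrt{mh\Delta k}$, which proves (2.4). The total failure probability is at most $9\delta/4+\delta^3+\delta\le4\delta$. ∎

### C.3. Proof of Lemma C.1

We adapt the coherence argument for orthogonal matching pursuit [Tr]. Let $G_j$ be the set deleted after $j<2\ell$ steps, and let $i$ be the index deleted next.

Choose a matrix whose columns are an orthonormal basis of the column space of $X$. Its rows have squared norm at most $h$. After the rows in $G_j$ are deleted, its Gram matrix is at least $(1-2\ell h)I$. Every entry of the hat matrix of the remaining observations is therefore at most $h/(1-2\ell h)\le1/(4\ell)$ in modulus.

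Put $r=Q_{G_j}y$ and $r'=Q_{G_j\cup B}y$. Then $r=r'+Q_{G_j}u$ for some $u$ supported on $B\setminus G_j$. By the entry bound,
$$|r_l-r_l'-u_l|\le\tfrac14\|u\|_\infty\qquad(l\notin G_j).$$
Since $r'$ vanishes on $B$, we have $|r_i|=\|r\|_\infty\ge\frac34\|u\|_\infty$. If $i\notin B$, then $u_i=0$, and so $|r_i'|\ge\frac12\|u\|_\infty$.

Deleting an observation lowers the residual sum of squares by at least its squared residual. For $i\notin B$ this gives
$$\operatorname{RSS}(G_j\cup B)-\operatorname{RSS}(G_{j+1}\cup B)\ge\frac{\|u\|_\infty^2}4\ge\frac{\|Q_{G_j}u\|^2}{4\ell}\ge\frac{\operatorname{RSS}(G)-\operatorname{RSS}(B)}{4\ell}.$$
The last step uses $\|Q_{G_j}u\|^2=\operatorname{RSS}(G_j)-\operatorname{RSS}(G_j\cup B)$ and monotonicity.

At least $\ell$ of the $2\ell$ steps have $i\notin B$. Sum the display over $\ell$ such steps. The left side is non-negative at every other step, so the sum is at most $\operatorname{RSS}(B)-\operatorname{RSS}(B\cup G)$. ∎

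## Appendix D. Lower bounds

*Proof of Theorem 2.4.* Suppose $1+\lambda>(1+t)/(1-t)$, which holds in particular if $\lambda>4t$. An estimator of accuracy $t$ then yields a test between the variances $1$ and $1+\lambda$ with both error probabilities at most $\delta$. This remains true if $\theta^*$ is random and independent of the noise.

*Gaussian noise.* Under the first hypothesis take $\sigma^2=1$ and $X\theta^*\sim\mathcal N(0,\lambda H)$. Under the second take $\sigma^2=1+\lambda$ and $\theta^*=0$. In both cases $Hy$ has the same law and is independent of $Qy$. The Kullback–Leibler divergence is therefore
$$\mathrm{KL}=\frac m2\Big(\log(1+\lambda)-\frac\lambda{1+\lambda}\Big)\le\frac{m\lambda^2}4.$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [Ts, Lemma 2.6]. For $\lambda=\sqrt{k/(2m)}$, this is at least $\frac12\delta^{1/8}>2\delta$. Gaussian laws belong to the class in (a), so $4t\ge\sqrt{k/(2m)}$.

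For (b), the likelihood ratio is increasing in $\|Qy\|^2$, whose law is $\chi_m^2$ or $(1+\lambda)\chi_m^2$. By the Neyman–Pearson lemma, $(1+t)/(1-t)$ is at least the ratio of the upper to the lower $\delta$-quantile of $\chi_m^2$. By the moderate deviation principle [DZ, Theorem 3.7.1], these quantiles are $m\pm(2+o(1))\sqrt{mk}$. This proves (b).

*Rare large errors.* Put $\pi=k/(4N)\le1/4$, and define $a>0$ by $a^{2\beta}=(\kappa-1)/\pi$. Let $F_0$ be uniform on $\{\pm1\}$. Let $F_1$ be the mixture of $F_0$ and the uniform law on $\{\pm a\}$, with weights $1-\pi$ and $\pi$. Both laws satisfy Assumption 1. Since $a^2\ge2$, the variance of $F_1$ is $1+\lambda$ with
$$\lambda=\pi(a^2-1)\ge\pi a^2/2\ge c\kappa^{1/\beta}(k/N)^{1-1/\beta}.$$

If $q_i=0$, then $e_i$ lies in the column space of $X$. Under noise $F_j$, let $X\theta^*$ have independent $F_{1-j}$ entries on these coordinates and zeros elsewhere. The corresponding responses then have the same law under both hypotheses.

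Only $N$ coordinates remain, so the two laws of $y$ satisfy
$$\mathbb P_1\ge(1-\pi)^N\,\mathbb P_0\ge\sqrt\delta\,\mathbb P_0.$$
An event of $\mathbb P_0$-probability at least $1-\delta$ thus has $\mathbb P_1$-probability at least $\sqrt\delta(1-\delta)>\delta$. No test has both errors at most $\delta$, so $4t\ge\lambda$. Together with the Gaussian bound, this proves (a). ∎
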